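# TWO-SOURCE ICA WITH LEAST-SQUARES SCORE ESTIMATION: WHICH MODELS CREATE LOCAL MINIMA, AND HOW MANY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crude estimate of the score functions can remove spurious local minima from Mutual Information (MI) minimization. This paper asks when an estimate creates minima that MI does not have. We consider two whitened, identically distributed sources and exact expectations. The scores are fitted by least squares in a finite-dimensional space which contains $y$ and is spanned by smooth even and odd functions whose derivatives grow polynomially. If this space lies in the span of $1$, $y$ and one of $y^2$, $y^3$, $y^4-6y^2$, there is never a spurious minimum. Every other such space, including that of all cubic polynomials, has one for some source whose MI has none. With all polynomials of degree at most $d$, such a source (depending on $d$) can produce $(1/2-o(1))d^2$ spurious minima, and no source produces more than $d(d+1)/2$.

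## 1. INTRODUCTION

Blind source separation aims at recovering independent signals from unknown mixtures. For linear mixtures, Independent Component Analysis (ICA) does so by making the outputs independent, and after whitening only a rotation remains to be found [1]. With two sources, the outputs are

$$y_\theta=s_1\cos\theta+s_2\sin\theta,\qquad z_\theta=-s_1\sin\theta+s_2\cos\theta, \tag{1}$$

and they are separated when $\theta$ is a multiple of $\pi/2$. Let $F(\theta)$ be their MI. Its derivative is $E\{z\psi_y(y)-y\psi_z(z)\}$, where $\psi=-p'/p$ denotes the score function of a density $p$.

The scores are unknown. A standard remedy [2, 3] replaces the score of $y_\theta$ by its least-squares approximation in a linear space $V$. This is the function $\hat\psi_\theta\in V$ defined by

$$E\{\hat\psi_\theta(y_\theta)k(y_\theta)\}=E\{k'(y_\theta)\}\quad\text{for all }k\in V. \tag{2}$$

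Since $z_\theta=y_{\theta+\pi/2}$, the resulting algorithm is $\theta\leftarrow\theta-\mu\hat f(\theta)$, with

$$\hat f(\theta)\triangleq g(\theta)+g(\theta+\tfrac\pi2),\qquad g(\theta)\triangleq E\{z_\theta\hat\psi_\theta(y_\theta)\}. \tag{3}$$

For multimodal sources, entropy and MI criteria can have non-separating local minima [4, 5]. Babaie-Zadeh, Bahmani and Jutten [6] proved that, for identically distributed sources, the algorithm has none when $V=\mathrm{span}\{y,y^3\}$. They attributed this to the small number of degrees of freedom of the estimator. A similar guarantee is known for extraction by kurtosis [7]. In the other direction, Wei [8] found spurious attractors of FastICA for several particular nonlinearities, including $\tanh y$ and $y^5$, and failures of other specific approximations are reported in [9, 10]. As far as we know, the spaces $V$ which are free of spurious minima have not been determined, and the minima of the others have not been counted.

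This paper asks the converse of the question of [6]: *which estimators create local minima for sources whose exact MI has none, and how many can they create?*

Under the assumptions of Section 2.1, both parts have sharp answers. Apart from three small families, which never have a spurious minimum, every space creates one (Theorem 1). In particular, two nonlinear degrees of freedom are always too many. For polynomials of degree at most $d$, the largest number of created minima is asymptotic to $d^2/2$ (Theorem 2).

## 2. PRELIMINARY ISSUES

### 2.1 Sources, models and traps

A *source* is a random variable $s$ with zero mean, unit variance, a positive density and finite moments $m_j$ of all orders. In (1), $s_1$ and $s_2$ are independent copies of $s$. All expectations are exact.

A *model* is a finite-dimensional space $V$ of $C^\infty$ functions whose derivatives of every order grow at most polynomially. We require that it contains the Gaussian score $y$, and that it has a basis of even and odd functions. The last condition says that the arbitrary sign of an output does not affect the algorithm. An example is the space $P_d$ of polynomials of degree at most $d$, for $d\ge1$.

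For every source and model, (2) has a unique solution and $g$ is smooth. Changing the signs of the outputs gives $g(\theta+\pi)=g(\theta)$, and exchanging the sources gives $g(\frac\pi2-\theta)=-g(\theta)$. Hence $\hat f$ is odd with period $\pi/2$, and

$$g(\tfrac\pi4)=g(\tfrac{3\pi}4)=\hat f(\tfrac\pi4)=0. \tag{4}$$

Similarly, if $H(\theta)$ is the entropy of $y_\theta$, then $F(\theta)=H(\theta)+H(\theta+\frac\pi2)-2H(0)$ is even with period $\pi/2$.

**Definition 1.**

a) A *trap* is a strict local minimum, in $(0,\pi/2)$, of a primitive of $\hat f$.

b) A source is *benign* if it has the law of $X+\tau G$, with $\tau>0$ and $G$ a standard Gaussian independent of $X$, and

$$F'>0\ \text{ on }(0,\tfrac\pi4),\qquad F''(0)>0>F''(\tfrac\pi4). \tag{5}$$

c) A model is *harmful* if $\hat f'(\pi/4)>0$ for some benign source.

For a benign source, the only local minima of MI are the separating angles, and $\pi/4$ is its global maximum. A harmful model thus creates a trap at the worst possible angle. Note that (5) survives small $C^2$ perturbations of $F$, because symmetry forces $F'(0)=F'(\pi/4)=0$.

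### 2.2 The estimated gradient

Let $\mathbf k$ be a basis of $V$. Solving (2) for $\hat\psi-y$ and using $E\{zy\}=0$, we get

$$g=-\mathbf b^T\mathbf R^{-1}\mathbf c,\qquad \mathbf b\triangleq E\{y\mathbf k(y)-\mathbf k'(y)\},\qquad \mathbf c\triangleq E\{z\mathbf k(y)\}, \tag{6}$$

where $\mathbf R=E\{\mathbf k\mathbf k^T\}$. The entries of $\mathbf b$ and $\mathbf c$ vanish for functions in $P_1$. So (6) also holds in a *reduced form*, in which $\mathbf k$ is a basis of a complement of $V\cap P_1$, and $\mathbf R$ is its Gram matrix after subtracting the projections on $V\cap P_1$.

Let $\phi$ be the standard Gaussian density, $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\phi)$, and $He_n$ the monic Hermite polynomials. Put $a_n\triangleq E\{He_n(s)\}$, so that $a_0=1$ and $a_1=a_2=0$. The addition formula for Hermite polynomials gives

$$h_n(\theta)\triangleq E\{He_n(y_\theta)\}=\sum_{i=0}^n\binom ni a_ia_{n-i}\cos^i\theta\,\sin^{n-i}\theta. \tag{7}$$

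For $k=He_r+\text{constant}$, the entries of $\mathbf b$ and $\mathbf c$ are $h_{r+1}$ and $h_{r+1}'/(r+1)$.

Finally, let $e_n(\theta)\triangleq\cos^n\theta+\sin^n\theta$ and $\rho\triangleq1/\sqrt2$. Then

$$(e_n,e_n',e_n'')=\begin{cases}2\rho^n\,(1,\,0,\,n(n-2))&\text{at }\frac\pi4,\text{ and at }\frac{3\pi}4\text{ for even }n,\\[2pt] 2\rho^n\,(0,\,-n,\,0)&\text{at }\frac{3\pi}4\text{ for odd }n.\end{cases} \tag{8}$$

### 2.3 Constructing benign sources

Let $Tv(y)\triangleq E\{v(\rho y+\rho G)\}$. This operator is self-adjoint on $L^2(\phi)$, and $THe_n=\rho^nHe_n$. Let $\mathcal U$ be the space of functions $u=Tv$, where $v\in C_c^\infty$ is orthogonal to $P_2$. The forms $v\mapsto\langle v,He_n\rangle$ are linearly independent. Hence any finitely many coefficients of $u=\sum_{n\ge3}\alpha_nHe_n$ can be prescribed.

The first lemma uses the classical expansion of entropy near the Gaussian (see [1]).

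**Lemma 1.** *If $0\ne u\in\mathcal U$ and $\epsilon>0$ is small enough, then $\phi(1+\epsilon u)$ is the density of a benign source.*

*Proof:* It is the density of $\rho X+\rho G$, where $X$ has density $\phi(1+\epsilon v)$. Integrating the joint density of $(y_\theta,z_\theta)$ over $z$ shows that $y_\theta$ has density

$$\phi\,(1+\epsilon u_\theta+\epsilon^2\tilde u_\theta),\qquad u_\theta=\sum_{n\ge3}\alpha_ne_n(\theta)He_n. \tag{9}$$

Since $u$, $u'$ and $u''$ are bounded, $u_\theta$ and $\tilde u_\theta$ are bounded and their first two $\theta$-derivatives are $O(1+y^2)$. The variance is 1, so $H(\theta)=\text{const}-\int\phi\,\Phi(\epsilon u_\theta+\epsilon^2\tilde u_\theta)$, where $\Phi(x)=(1+x)\ln(1+x)-x$. Expanding $\Phi$ gives, in the $C^2$ norm,

$$F(\theta)=\text{const}-\frac{\epsilon^2}2\sum_{n\ge3}n!\,\alpha_n^2\left[e_n(\theta)^2+e_n(\theta+\tfrac\pi2)^2\right]+O(\epsilon^3).$$

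The series can be differentiated termwise because $n!\alpha_n^2=O(2^{-n})$. The bracket equals $2e_n^2$ for even $n$ and $2e_{2n}$ for odd $n$. In both cases its negative satisfies (5), and hence so does $F$. □

The second lemma says that MI ignores sufficiently rare outliers. Formulas of the type (10) below are known in the theory of Gaussian channels [11].

**Lemma 2.** *Let $s$ be benign. Let $A_L$ be independent of $s$ and take finitely many values, with $E|A_L|^{5/2}\to0$ as $L\to\infty$. Then $s+A_L$, centered and normalized, is benign for large $L$.*

*Proof:* Shifting and rescaling the sources does not change $F$, so we take $\tau=1$ and drop the normalization. Put $U=X_1\cos\theta+X_2\sin\theta$, and denote $\theta$-derivatives by dots. The output $y=U+G$ has density $p(y)=E\{\phi(y-U)\}$, so

$$\psi=E\{G\,|\,y\},\qquad \chi\triangleq\dot p/p=E\{\dot UG\,|\,y\},\qquad \ddot p/p=E\{\dot U^2(G^2-1)-UG\,|\,y\}.$$

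By Jensen's inequality, $|\ln p|=O(1+y^2)$. Since $X$ has all moments, $\dot p$, $\ddot p$ and $\dot p^2/p$ decay faster than any power of $y$, uniformly in $\theta$. We may therefore differentiate $H=-\int p\ln p$ twice under the integral. Gaussian integration by parts then gives

$$H'=E\{\dot U\psi(y)\},\qquad H''=E\{(\dot U^2G-U)\psi(y)\}-E\{\chi(y)^2\}. \tag{10}$$

Now replace $X$ by $X+A_L$, and $\theta$ by any $\theta_L\to\theta$. Then $U$ and $\dot U$ converge in $L^{5/2}$, so $p$, $p'$ and $\dot p$ converge uniformly. The limit density is positive and continuous, so $\psi(y)$ and $\chi(y)$ converge in probability. By conditional Jensen, $\psi(y)$ is bounded in every $L^q$, $q<\infty$, and $\chi(y)$ is bounded in $L^{5/2}$. The integrands in (10) are thus uniformly integrable, and both expectations converge.

With $A_L=0$, this shows that $H$ is $C^2$. In general, it shows that $H'$ and $H''$ converge uniformly in $\theta$. Hence (5) persists. □

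## 3. THE MAIN IDEA

The estimator of [6] is obtained from $P_3$ by dropping the even terms. For skewed sources, it is tempting to put them back.

**Example.** Let $s$ be $0.7G+\sqrt2(B_1+100B_2)$ minus its mean, where $B_1$ and $B_2$ are Poisson with means $1/4$ and $5\cdot10^{-7}$, and the three variables are independent. For $j\ge3$, the cumulants of $y_\theta$ are $\kappa_j=(\frac12+10^{2j-6})e_j/(2\rho^j)$. For $V=P_3$, the reduced form of (6) has $\mathbf b=(\kappa_3,\kappa_4)^T$, $\mathbf c=(\kappa_3'/3,\kappa_4'/4)^T$ and

$$R_{11}=\kappa_4+2-\kappa_3^2,\qquad R_{12}=\kappa_5+6\kappa_3-\kappa_3\kappa_4,\qquad R_{22}=\kappa_6+9\kappa_4+9\kappa_3^2+6-\kappa_4^2.$$

Using (8), we find $g'(\pi/4)\approx0.096$ and $g'(3\pi/4)\approx-0.013$. So $\pi/4$ is a trap for $P_3$, although it is not one for $\mathrm{span}\{y,y^3\}$.

The rare jump $B_2$ is responsible. A fitted polynomial must stay relatively small at a distant outlier, and this uses up one of its coefficients. When the rotation brings two outliers to the same output value, a coefficient is released and the fit changes abruptly. The exact MI, by Lemma 2, hardly reacts to sufficiently rare events.

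Now place about $d$ outliers in the plane $(s_1,s_2)$. They use up almost all the coefficients of a polynomial of degree $d$, and their projections collide at about $d^2/2$ angles. If each collision reverses the sign of $\hat f$, each creates a trap. Coinciding modes also explain the spurious minima of the exact entropy in [5]. Here the coincidences are visible only to the estimator.

## 4. THE MAIN THEOREMS

### 4.1 Which models create a trap

**Theorem 1.** *Let $V$ be a model. If $V\subseteq\mathrm{span}\{1,y,He_r\}$ for some $r\in\{2,3,4\}$, then there is no trap for any source. Otherwise, $V$ is harmful.*

We first reduce the problem to polynomial models.

**Lemma 3.** *If $V+P_1$ is not spanned by Hermite polynomials, then $V$ is harmful.*

*Proof:* The operator $\Lambda k\triangleq yk'-k''$ is symmetric in $L^2(\phi)$, preserves parity, and satisfies $\Lambda He_n=nHe_n$. If it mapped $V+P_1$ into itself, this space would have a basis of eigenfunctions, and these are multiples of Hermite polynomials. So the even part or the odd part of $V+P_1$ is not invariant. Call that part $W$.

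Take the source of Lemma 1, with $u=Tv$ of parity opposite to that of $W$. In (6), use an $L^2(\phi)$-orthonormal basis $(k_j)$ of $V$ made of even and odd functions. Note that $c_j$ is the $\theta$-derivative of the mean of a primitive of $k_j$. From (9) and integration by parts, $\mathbf R=\mathbf I+O(\epsilon)$ and

$$b_j=\epsilon\sum_nn\alpha_ne_n\langle He_{n-1},k_j\rangle+O(\epsilon^2),\qquad c_j=\epsilon\sum_n\alpha_ne_n'\langle He_{n-1},k_j\rangle+O(\epsilon^2),$$

all in the $C^1$ norm. Define the linear form

$$\ell(k)\triangleq2\sum_nn\alpha_n\rho^n\langle He_{n-1},k\rangle=2\langle v,T^2(yk-k')\rangle.$$

By (8), the coefficient of $\epsilon^2$ in $(b_jc_j)'$ at $\pi/4$ is $\ell(k_j)\ell(\Lambda k_j-k_j)$. At $3\pi/4$ it is the same if $u$ is even, and it is $\ell(k_j)\ell(\Lambda k_j+k_j)$ if $u$ is odd. Therefore

$$\hat f'(\tfrac\pi4)=-2\epsilon^2Q(\ell)+O(\epsilon^3),\qquad Q(\ell)\triangleq\sum_{k_j\in W}\ell(k_j)\,\ell(\Lambda k_j-\iota k_j), \tag{11}$$

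where $\iota=1$ for even $u$ and $\iota=0$ for odd $u$. It remains to make $Q$ negative.

Suppose that $k\in W+\Lambda W$ satisfies $\ell(k)=0$ for every permitted $v$. By parity, $T^2(yk-k')$ is then orthogonal to all of $C_c^\infty\cap P_2^\perp$. It thus belongs to $P_2$, and the Hermite expansion gives $k\in P_1$. Consequently, $\ell$ can be any linear form on $W+\Lambda W$ that vanishes on $W\cap P_1$.

Choose such a form $\ell_1$ vanishing on $W$ but not on $\Lambda W$, and set $k^*=\sum_{k_j\in W}\ell_1(\Lambda k_j)k_j$. Since $\Lambda(W\cap P_1)\subseteq W$, some coefficient in this sum is nonzero. Then $\ell_1(\Lambda k^*)>0$, so $k^*\notin P_1$. We can therefore choose another such form $\ell_0$ with $\ell_0(k^*)\ne0$. Now

$$Q(\ell_0+t\ell_1)=Q(\ell_0)+t\,\ell_0(k^*),$$

which is negative for a suitable real $t$. □

**Lemma 4.** *If $V+P_1=\mathrm{span}\{1,y,He_r,He_t\}$ with $2\le r<t$, then $V$ is harmful.*

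*Proof:* By Lemma 1, there is a benign source with $a_i=0$ for $1\le i\le r$ and $a_{r+1}=\eta>0$. Put $q=t-r$, $\beta=(r+2)\eta$ and $\gamma=\eta+\beta$. Add a variable $A_L$ which equals $L$ with probability $\beta L^{-r-1}$ and $0$ otherwise, then center and normalize. By Lemma 2, the new source is benign for large $L$.

As $L\to\infty$, we have $a_i\to0$ for $1\le i\le r$, $a_{r+1}\to\gamma$, and $m_j\sim\beta L^{j-r-1}$ for $j>r+1$. For such $j$, the products $m_im_{j-i}$ with $0<i<j$ are of smaller order. Hence $E\{y_\theta^j\}=\beta L^{j-r-1}(e_j+o(1))$.

Use the reduced form of (6) with $\mathbf k=(He_r,L^{-q}He_t)^T$, adding suitable constants so that both functions lie in $V$. The vectors $E\{\mathbf k\}$ and $E\{y\mathbf k\}$ stay bounded, and we obtain

$$\mathbf b\to\begin{pmatrix}\gamma e_{r+1}\\ \beta e_{t+1}\end{pmatrix},\qquad \mathbf c\to\begin{pmatrix}\gamma e_{r+1}'/(r+1)\\ \beta e_{t+1}'/(t+1)\end{pmatrix},\qquad \frac{\mathbf R}{\beta L^{r-1}}\to\begin{pmatrix}e_{2r}&e_{r+t}\\ e_{r+t}&e_{2t}\end{pmatrix}. \tag{12}$$

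All entries are trigonometric polynomials of bounded degree, so their derivatives also converge. By Cramer's rule, $\beta L^{r-1}g=N_L/D_L$, where $D_L>0$ and

$$D_L\to(\cos^r\theta\sin^t\theta-\cos^t\theta\sin^r\theta)^2,\qquad N_L\to N\triangleq-\!\!\sum_{x=\cos\theta,\ \sin\theta}\!\!x^{2r}(x^qb_1-b_2)(x^qc_1-c_2).$$

Here $b_i$ and $c_i$ denote the limits in (12). By (4), $\beta L^{r-1}g'=N_L'/D_L$ at both $\pi/4$ and $3\pi/4$. With $C=8\rho^{2r+2t+2}$, (8) gives

$$N'(\tfrac\pi4)=C\eta\,\big(q\beta-(r-1)\eta\big)>0.$$

Since $D_L(\pi/4)\to0$, it follows that

$$L^{r-1}g'(\tfrac\pi4)\to+\infty. \tag{13}$$

If $q$ is odd, $D_L(3\pi/4)$ has a positive limit, so $L^{r-1}g'(3\pi/4)$ stays bounded. If $q$ is even, (8) shows that $N'(3\pi/4)$ equals $N'(\pi/4)$ for odd $r$, and $C\eta(q\beta-(r+1)\eta)$ for even $r$. Both values are positive. In every case, $\hat f'(\pi/4)>0$ for large $L$. □

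*Proof of Theorem 1:* By Lemma 3, we may assume that $V+P_1$ is spanned by $1$, $y$ and the $He_r$ with $r$ in a finite set $\mathcal R\subset\{2,3,\dots\}$. If $\mathcal R$ is empty, then $\hat f=0$ and there is no trap. If $\mathcal R=\{r\}$, put $n=r+1$. Then (6) reads

$$g=-\frac{(h_n^2)'}{2nR},\qquad R(\theta)>0. \tag{14}$$

*One polynomial, $r\le4$.* Here (7) reduces to $h_n=a_ne_n$. The function $e_n^2$ has a negative derivative on $(0,\frac\pi4)$ and on $(\frac\pi2,\frac{3\pi}4)$. If $a_n\neq0$, then $\hat f$ is positive on $(0,\frac\pi4)$ and, by symmetry, negative on $(\frac\pi4,\frac\pi2)$. If $a_n=0$, then $\hat f=0$. In neither case is there a trap. For $r=3$, this is essentially the theorem of [6].

*One polynomial, $r\ge5$.* Let $l=\lfloor n/2\rfloor\ge3$. Use Lemma 1 with $a_l=a_{n-l}=\epsilon$, and $a_i=0$ for the other indices $1\le i\le n$. Then $R$ tends to a positive constant as $\epsilon\to0$. Write $\delta=\theta-\pi/4$. By (7), $h_n$ is a nonzero multiple of

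$$\omega=\cos^l2\delta\quad(n\text{ even}),\qquad \omega=\cos^l2\delta\,\cos\delta\quad(n\text{ odd}).$$

At $\delta=0$ and $\delta=\pi/2$, the values of $(\omega^2)''/2$ are $-4l$ and $-4l$ in the first case, and $-4l-1$ and $1$ in the second. Their sum is negative, so (14) gives $\hat f'(\pi/4)>0$ for small $\epsilon$.

*Two polynomials.* This is Lemma 4.

*Three or more polynomials.* Let $t=\max\mathcal R$. By induction, $V\cap P_{t-1}$ is harmful for some benign source. Add to this source an outlier $L$ of probability $L^{1/2-2t}$, then center and normalize. The result is benign for large $L$, by Lemma 2.

Its moments of order less than $2t$ converge to those of the original source, while $m_{2t}\to\infty$. So $\mathbf b$, $\mathbf c$ and all entries of $\mathbf R$ converge in $C^1$, except the last diagonal entry, which is $m_{2t}e_{2t}+O(1)$. Since $e_{2t}>0$, block inversion in (6) shows that $g$ converges in $C^1$ to the function $g$ of the smaller model and the original source. Hence $\hat f'(\pi/4)>0$ for large $L$. □

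**Remark 1.** For symmetric sources, $\hat\psi$ is odd, so we may assume that $V$ consists of odd functions. Exactly one more such model is then free of traps, namely $\mathrm{span}\{y,\,y^5-10y^3\}$, because $a_3=0$ gives $h_6=a_6e_6$. The remaining harmful ones are harmful for a symmetric source. To see this, take $u$ even in the proofs, and split each outlier equally between $L$ and $-L$. For a single odd $r\ge7$, use $l=2\lfloor n/4\rfloor$, which gives $\omega=\cos^l2\delta$. In particular, $\mathrm{span}\{y,y^3,y^5\}$ creates a trap for a symmetric benign source.

### 4.2 How many traps a polynomial model creates

**Theorem 2.** *Let $V=P_d$.*

*a) For every source, there are at most $d(d+1)/2$ traps.*

*b) For every $\varepsilon>0$ and all sufficiently large $d$, there is a benign source with at least $(\frac12-\varepsilon)d^2$ traps.*

We write $g_d$ for the function $g$ of the model $P_d$. To prove part b), we need to count the coefficients used up by outliers.

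**Definition 2.** Let $\mathcal A$ be a finite set of nonzero reals with exponents $w(x)>5/2$, and put $w(0)=0$. Let $A_L$ equal $Lx$ with probability $L^{-w(x)}$ for each $x\in\mathcal A$, and $0$ otherwise.

a) A *point* is a nonzero pair $(x_1,x_2)\in(\mathcal A\cup\{0\})^2$. Its exponent is $w=w(x_1)+w(x_2)$, which we assume is never $4$ or $6$.

b) The *order* $\nu$ of a point is $2$ if $w<4$, $1$ if $4<w<6$, and $0$ if $w>6$. The point is *active* if $\nu>0$.

c) Its *projection* at the angle $\theta$ is $\xi=x_1\cos\theta+x_2\sin\theta$. For each distinct projection, let $\nu_\xi$ be the largest order of a point projecting to it, and put $n(\theta)\triangleq\sum_\xi\nu_\xi$.

**Lemma 5.** *Let $s$ be benign, and fix an angle $\theta$ at which no active point projects to $0$. Suppose that $r\triangleq d-n(\theta)$ is $2$ or $3$. Then, as $L\to\infty$, the value of $g_d(\theta)$ for the centered and normalized source $s+A_L$ tends to the value of $g_r(\theta)$ for $s$.*

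*Proof:* The space $P_d$ is invariant under affine changes of variable, and (2) gives $E\{\hat\psi\}=0$. So centering and normalizing do not change $g_d$, and we omit them.

Let $(Y,Z)$ be the outputs (1) of $s$, and let $\tau G$ be the Gaussian part of $Y$. Each point occurs with probability $(1+o(1))L^{-w}$, and then $y=L\xi+Y$. Gaussian integration by parts turns (2) into

$$E\{(\hat\psi_L(y)-G/\tau)\,k(y)\}=0\quad\text{for all }k\in P_d. \tag{15}$$

In particular, $E\{\hat\psi_L(y)^2\}\le\tau^{-2}$.

*Degree of the limit.* The last bound gives $E\{\hat\psi_L(Y)^2\}=O(1)$, and $E\{\hat\psi_L(L\xi+Y)^2\}=O(L^w)$ for each point. All norms on $P_d$ are equivalent. Hence the coefficients of $\hat\psi_L$ are bounded, and its derivatives of all orders at $L\xi$ are $O(L^{w/2})$. The polynomial $S_L(x)\triangleq L^{-3}\hat\psi_L(Lx)$ therefore satisfies

$$S_L^{(j)}(\xi)\to0\quad(0\le j<\nu_\xi),\qquad S_L^{(j)}(0)=O(L^{j-3})\quad(0\le j\le r).$$

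These $n(\theta)+r+1=d+1$ values determine $S_L$ by Hermite interpolation at fixed nodes. So $S_L\to0$ if $r=2$, and $S_L$ is bounded if $r=3$. The $j$-th coefficient of $\hat\psi_L$ is $L^{3-j}$ times that of $S_L$. In both cases, every limit point $\psi^*$ of $\hat\psi_L$ lies in $P_r$.

*Identification of the limit.* For $k\in P_r$, put

$$k_L(y)\triangleq k(y)\prod_{\xi:\ \nu_\xi>0}\Big(1-\frac y{L\xi}\Big)^{\nu_\xi}.$$

Then $k_L\in P_d$ and $k_L\to k$. A point of order $\nu$ contributes $O(L^{6-2\nu-w})=o(1)$ to $E\{k_L(y)^2\}$. Use $k_L$ in (15). By the Cauchy–Schwarz inequality, the outliers contribute $o(1)$, and in the limit $E\{(\psi^*(Y)-G/\tau)k(Y)\}=0$. Thus $\psi^*$ is the estimate (2) of the score of $Y$ in $P_r$.

Finally, a point contributes $O(L^{2-w})=o(1)$ to $E\{z^2\}$. Another use of Cauchy–Schwarz gives $E\{z\hat\psi_L(y)\}\to E\{Z\psi^*(Y)\}$. □

*Proof of Theorem 2:* a) Let $D(\theta)>0$ be the determinant of $(E\{y_\theta^{i+j}\})_{0\le i,j\le d}$, and let $C_{ij}$ be the cofactors. From (2),

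$$D\,g_d=\sum_{i=1}^d\sum_{j=0}^d i\,E\{y^{i-1}\}\,C_{ij}\,E\{zy^j\}.$$

As homogeneous polynomials in $(\cos\theta,\sin\theta)$, $D$ has degree $d(d+1)$ and $C_{ij}$ has degree $d(d+1)-i-j$. So the right side also has degree $d(d+1)$. Hence $D(\theta)D(\theta+\frac\pi2)\hat f(\theta)$ is a trigonometric polynomial of degree at most $2d(d+1)$, with period $\pi/2$. If it vanishes identically, there is no trap. Otherwise it has at most $d(d+1)$ zeros per period, and at most half of them are passages from negative to positive values.

b) We first choose a benign source, and then add outliers to it.

*The initial source.* Take the source in the proof of Lemma 4, with $r=2$ and $t=3$. By (13), $Lg_3'(\pi/4)\to+\infty$. By (12), $\beta Lg_2$ tends in $C^1$ to $-\gamma^2e_3e_3'/(3e_4)$, whose derivative is negative at $\pi/4$ and at $3\pi/4$. We can therefore fix a benign source $s$ for which

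$$f_2(\theta)\triangleq g_2(\theta)+g_2(\theta+\tfrac\pi2),\qquad f_3(\theta)\triangleq g_3(\theta)+g_2(\theta+\tfrac\pi2)$$

satisfy $f_2'(\pi/4)<0<f_3'(\pi/4)$. Both vanish at $\pi/4$, by (4). Hence $f_2f_3<0$ on a punctured neighborhood $J\subset(0,\pi/2)$ of $\pi/4$.

*The outliers.* Fix an integer $K\ge6$ with $K\equiv2\pmod4$. For $1\le i\le K$, let $\mathcal A_i$ consist of $M^i$ numbers close to $i$, each with exponent

$$w=3+\frac{i-K/2-3/4}{2K}\in\Big[\frac{11}4,\frac{13}4\Big].$$

Let $\mathcal B$ be a further set of numbers with exponent $5$, and let $\mathcal A$ be the union of all these sets. Choose its elements algebraically independent over $\mathbb Q$. The active points are:

- $(x,0)$ and $(0,x)$, of order 2 for $x\in\mathcal A_i$ and of order 1 for $x\in\mathcal B$;
- the points of $\mathcal A_i\times\mathcal A_j$ with $i+j\le K+1$, of order 1.

Their total order is $n_M+2|\mathcal B|$, where

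$$n_M=4\sum_{i=1}^KM^i+\sum_{i,j\ge1,\ i+j\le K+1}M^{i+j}\sim KM^{K+1}\quad(M\to\infty).$$

The second sum has an odd number of terms, namely $K(K+1)/2$, so $n_M\equiv M\pmod2$. Take the largest $M\equiv d\pmod 2$ with $n_M\le d-2$. Then choose $|\mathcal B|$ so that the total order is exactly $d-2$. As $d\to\infty$, we have $d\sim KM^{K+1}$.

Call $\theta$ *ordinary* if the active points have distinct nonzero projections at $\theta$, and also at $\theta+\pi/2$. All but finitely many angles of $J$ are ordinary. For the source $s+A_L$, Lemma 5 gives

$$\hat f(\theta)\to f_2(\theta)\quad\text{at each ordinary angle.} \tag{16}$$

*The collisions.* Let $1\le i<j\le K$ with $i+j\ne K+1$, and take two active points

$$(x_1,x_2)\in\mathcal A_i\times\mathcal A_{K+1-i},\qquad(x_1',x_2')\in\mathcal A_j\times\mathcal A_{K+1-j}.$$

Their four coordinates come from four different sets. Their projections coincide at the angle given by

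$$\tan\theta=\frac{x_1'-x_1}{x_2-x_2'}. \tag{17}$$

This ratio differs from $1$. It is close enough to $1$ that $\theta\in J$, provided each $\mathcal A_i$ was chosen close enough to $i$.

Suppose that two distinct pairs $(t_1,t_2)$ and $(t_1',t_2')$ in $(\mathcal A\cup\{0\})^2$ have the same projection at this angle. Then

$$(t_1'-t_1)(x_2-x_2')=(t_2-t_2')(x_1'-x_1).$$

By algebraic independence, this is a polynomial identity. Unique factorization gives $(t_1'-t_1,\,t_2-t_2')=\pm(x_1'-x_1,\,x_2-x_2')$, so the two pairs are the given points. In particular, different choices of the two points give different angles.

By the same argument, the only coincidence at $\theta+\pi/2$ is between $(x_2',x_1)$ and $(x_2,x_1')$. The latter lies in $\mathcal A_{K+1-i}\times\mathcal A_j$, and is inactive because $j>i$. The origin was included in these arguments, so no active point projects to $0$ at either angle. Thus $n(\theta)=d-3$ and $n(\theta+\pi/2)=d-2$, and Lemma 5 gives

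$$\hat f(\theta)\to f_3(\theta)\quad\text{at each angle (17).} \tag{18}$$

*Counting.* Surround the angles (17) by disjoint intervals in $J$ with ordinary endpoints. Take $L$ so large that the source is benign (Lemma 2), and that $\hat f$ has the sign of its limit at all these angles and endpoints. By (16) and (18), its successive signs in each interval are $(+,-,+)$ or $(-,+,-)$. Either pattern contains a passage from negative to positive values. Since $\hat f$ is analytic, each interval contains a trap. The number of intervals is

$$\frac{K(K-2)}2\,M^{2K+2}\sim\Big(\frac12-\frac1K\Big)d^2,$$

and it remains to choose $K>1/\varepsilon$. □

**Remark 2.** If one fixed odd polynomial of degree $d$ replaces $\hat\psi_\theta$ in (3), then $\hat f$ is a trigonometric polynomial of degree at most $d+1$ and period $\pi/2$. There are then at most $(d+1)/4$ traps. The quadratic growth comes from refitting the score at each angle.

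**Remark 3.** The sources in Theorem 2 depend on $d$, and the traps constructed there lie close to $\pi/4$. The theorem is a worst-case statement, and it does not estimate their basins of attraction.

## 5. CONCLUSION

For two identically distributed sources and the models of Section 2.1, we determined exactly when least-squares score estimation is free of spurious minima. The model may have only one nonlinear term, and up to affine terms this must be the Hermite polynomial of degree 2, 3 or 4. Among odd nonlinear models, that of [6] is the only one. Every other model, apart from the affine ones for which $\hat f=0$, turns the global maximum of MI into an attractor for some source whose MI has no spurious minimum. With polynomials of degree at most $d$, the largest number of minima created for such sources is $(1/2+o(1))d^2$.

These results assume exact expectations. The corresponding counts for finite samples, and for more than two sources, are not treated here.
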